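# Tight Lower Bounds on Backward Responsibility in Terms of Forward Responsibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who bears much of the responsibility for preventing an event might be expected to bear much of it, on at least one play, after the event has happened. Baier, Funke and Majumdar proved a qualitative statement of this kind for coalitions in extensive form games. We determine how much of it survives for their Shapley-based responsibility values. Fix $\alpha\in(0,1)$, and let $c\in(0,1)$ solve $(1-c)c^{c/(1-c)}=\alpha$. Consider a game of perfect recall in which at most $m$ plays produce the event, and judge each coalition at its own information sets. A player with forward value at least $\alpha$ then has strategic backward value $\Omega_\alpha(m^{-c}/\log m)$ on some play. Games of perfect information attain this bound up to a constant factor. For causal backward responsibility, maximized over plays and strategy profiles, the tight bound is $\Theta_\alpha(1/\log m)$ under perfect information, and no positive bound holds under imperfect information.

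## 1 Introduction

Responsibility can be ascribed before an interaction or after it. Beforehand, one asks who is in a position to prevent a harmful event $E$. Afterwards, one asks who could have prevented it on the play that took place. If duties are assigned by the first criterion and sanctions by the second, it matters how far apart the two can be.

Baier, Funke and Majumdar [4] formalize both viewpoints in extensive form games. Their main theorem says that the *forward* responsible coalitions are the minimal ones that contain a *strategically backward* responsible coalition for every $E$-play. They then use the Shapley value to give each individual a *responsibility value* of each type. Their theorem and a union bound show that, in a game with $m$ $E$-plays, a player with forward value $\alpha$ has strategic backward value at least $\alpha/m$ on some play.

In this paper, we determine how far this guarantee can be improved. The answer is governed by the function
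$$\Psi(c)=\max_{0\le u\le 1}(u^c-u)=(1-c)\,c^{c/(1-c)},\qquad 0<c<1 .$$
For fixed $\alpha=\Psi(c)$, the best guarantee in games of perfect recall is of order $m^{-c}/\log m$ (Theorem 3.6). Here a coalition is judged at its own information sets, as the theorem of [4] also requires. For instance, forward value $1/4$ guarantees a backward value of order $1/(\sqrt m\log m)$, and no more. The union bound is thus off by a polynomial factor for every fixed $\alpha$. Yet even a player with 99% of the forward responsibility can have a polynomially small share on every play.

The same function describes which guarantees are independent of the size of the game (Theorem 3.7). A forward value $\alpha>1/4$ keeps the Euclidean norm of the player's vector of backward values above a positive constant depending only on $\alpha$. A forward value of $1/4$ does not.

We also treat the third notion of [4], *causal* backward responsibility. Under perfect information, some play and strategy profile give a player with forward value $\alpha$ a causal value of at least $\alpha/(6\log_2(2m))$ (Theorem 3.8). The logarithmic loss is necessary. Under imperfect information the causal value can vanish altogether (Section 4).

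The extremal game is simple, and most of the work goes into showing that no game is worse. We let the other players join a coalition at random times. The forward value of a player is then the expected length of the time interval during which she is pivotal. A hypercontractive inequality for monotone functions shows that this interval is unlikely to be long at any given location. A correlation bound shows that, in a nearly extremal game, its location is almost deterministic.

**Other related work.** Qualitative forward and backward notions are also related in [15]. Degrees of responsibility have been studied for games with ambiguity [10], transition systems [5,6] and probabilistic multi-agent systems [13]. We know of no earlier improvement on the bound $\alpha/m$. Our tools come from the analysis of Boolean functions, where the closest work is that of Kalai and Lifshitz [11]. Section 5 gives a detailed comparison.

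## 2 Preliminaries

We use the model of [4]. A *game* is a finite tree whose inner states belong to the players in $N=\{1,\dots,n\}$ or to Nature, and whose leaves are labeled $E$ or $\neg E$. Nature's distributions have full support. An *$E$-play* is a path from the root to an $E$-leaf.

States are grouped into information sets. The game has *perfect information* if these are singletons. For $C\subseteq N$, the *$C$-history* of a state lists the information sets and actions of members of $C$ on the path to it. All games have *perfect recall*: states in one information set of player $j$ have the same $\{j\}$-history.

A coalition $C$ acts as a single player with pooled knowledge. Two of its states lie in the same *information set of $C$* if they lie in the same original information set and have the same $C$-history. This player again has perfect recall. Strategies are behavioral. A play is *consistent* with a strategy if the strategy gives positive probability to all of its owner's actions on the play.

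**Definition 2.1 (Responsibility conditions [4]).** Let $\rho$ be an $E$-play and $\sigma$ a strategy profile with which $\rho$ is consistent. We consider three conditions on a coalition $C$.

- **(F)** $C$ has a strategy with which no $E$-play is consistent.
- **(S)** There are a state $s$ of $C$ on $\rho$ and a strategy of $C$ such that $\rho$ is consistent with it before $s$, and no $E$-play through the information set of $C$ containing $s$ is consistent with it.
- **(C)** $C$ has a strategy that excludes $E$ when the other players follow $\sigma$ and Nature repeats the choices it made on $\rho$.

The wording of (S) in [4] does not specify who owns $s$. Under perfect information this is immaterial: either way, (S) says that $C$ can force $\neg E$ from some state of $\rho$. In general, Lemma 2.3 fails if $s$ may be an arbitrary state of an opponent (Example 4.2).

**Definition 2.2 (Responsibility values [4]).** Let $g(C)$, $g_\rho(C)$ and $g_{\rho,\sigma}(C)$ equal $1$ if $C$ contains a coalition satisfying (F), (S) and (C), respectively, and $0$ otherwise. The Shapley values of player $i$ in these cooperative games are her *forward value* $\operatorname{resp}_{\mathbf f}(i)$, *strategic backward value* $\operatorname{resp}_{\mathbf s}(i,\rho)$ and *causal backward value* $\operatorname{resp}_{\mathbf c}(i,\rho,\sigma)$.

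We need the main theorem of [4] in the following form, and recall its proof.

**Lemma 2.3 (Baier, Funke, Majumdar).** *If the game has an $E$-play, then $g=\min_\rho g_\rho$, where $\rho$ ranges over the $E$-plays.*

*Proof.* Conditions (F) and (S) pass to larger coalitions, since information sets only become finer and new members can randomize over all their actions. If a strategy witnesses (F), then the first state at which $\rho$ departs from it witnesses (S).

Conversely, suppose that $C$ satisfies (S) for every $E$-play. Consider the information sets $I$ that witness (S) for some $E$-play and are not preceded by another such set. Fix a witnessing strategy $\sigma_I$ for each. By perfect recall, $C$ can follow $\sigma_I$ at and below $I$, for all these $I$ simultaneously. Every $E$-play visits one such $I$. If it were consistent with the combined strategy, it would be consistent with $\sigma_I$, because all states of $I$ have the same $C$-history. This is impossible. ∎

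**Random arrival times.** Fix a player $i$ and put $V=N\setminus\{i\}$. Give the players $v\in V$ independent uniform times $\tau_v\in[0,1]$, and let $X_t=\{v:\tau_v\le t\}$. The law of $X_t$ is the product measure $\mu_t$. Owen's formula [14] expresses the Shapley value of $i$ in a cooperative game $h$ as
$$\int_0^1\mathbb E\,[h(X_t\cup\{i\})-h(X_t)]\,dt .$$
With the convention $\inf\emptyset=1$, put
$$U=\inf\{t\in[0,1]: g(X_t\cup\{i\})=1\},\qquad W=\inf\{t\in[0,1]:g(X_t)=1\}.$$
Then $U\le W$ and
$$\operatorname{resp}_{\mathbf f}(i)=\mathbb E[W-U].\tag{1}$$

For $0<p<q<1$, the *one-sided noise operator* is $T^{p\to q}f(Y)=\mathbb E[f(X_p)\mid X_q=Y]$. It maps each orthonormal $p$-biased character of degree $j$ to $\big(\frac{p(1-q)}{q(1-p)}\big)^{j/2}$ times the corresponding $q$-biased character ([12]; see [11, Lemma 2.1]). Hence
$$\operatorname{Var}_{\mu_q}(T^{p\to q}f)\le \frac pq\operatorname{Var}_{\mu_p}(f).\tag{2}$$
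We write $\|f\|_{r,p}=(\mathbb E_{\mu_p}|f|^r)^{1/r}$.

Finally, the maximum defining $\Psi(c)$ is attained at $u_c=c^{1/(1-c)}$. We have $\Psi'(c)=\Psi(c)\ln c/(1-c)^2<0$, and $\Psi$ is a decreasing bijection of $(0,1)$.

## 3 From forward to backward responsibility

We first construct games with small strategic backward values and then prove that they are optimal. Causal responsibility is treated last.

### 3.1 A game with small backward values

**Example 3.1 (Dispatcher).** A dispatcher $i$ forwards an emergency call to one of two stations. One station has $M$ crews of size $k$, and the other has $M$ crews of size $\ell>k$. All crews are disjoint. Nature selects a crew of the chosen station, whose members decide in turn whether to intervene. An intervention ends the game with $\neg E$. If all members pass, $E$ occurs. The game has perfect information and $2M$ $E$-plays, and every player owns a single state.

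Beforehand, the dispatcher matters to a coalition that can rely on one station but not on the other. Afterwards, she matters only to coalitions that miss the particular crew that failed.

**Proposition 3.2.** *For every compact interval $J\subset(0,1)$ there is $K$ such that, for all sufficiently large $m$ and all $c\in J$, some dispatcher game with at most $m$ $E$-plays satisfies*
$$\operatorname{resp}_{\mathbf f}(i)\ge\Psi(c)-\frac K{\ln m},\qquad \max_\rho\operatorname{resp}_{\mathbf s}(i,\rho)\le \frac{K\,m^{-c}}{\ln m}.$$

*Proof.* Put $\Pi_M(z)=\prod_{j=1}^M(1+z/j)^{-1}$. For $a,b>0$ and $z\in[0,1]$,
$$\int_0^1u^{a-1}(1-u^b)^M\,du=\frac{\Pi_M(a/b)}a,\qquad M^{-z}-z\le\Pi_M(z)\le M^{-z}.\tag{3}$$
The identity is the beta integral. The inequalities follow from $(1+1/j)^z\le1+z/j\le e^{z/j}$ and $\sum_{j\le M}1/j\le 1+\ln M$.

Write $u=1-t$. The set $X_t$ meets all $M$ crews of size $b$ with probability $(1-u^b)^M$. Player $i$ is pivotal in $g$ whenever $X_t$ meets all large crews but not all small ones. Therefore
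$$\operatorname{resp}_{\mathbf f}(i)\ge\Pi_M(1/\ell)-\Pi_M(1/k)\ge M^{-1/\ell}-M^{-1/k}-1/\ell.\tag{4}$$

Let $\rho$ be the $E$-play through a crew $Q$. Player $i$ is pivotal in $g_\rho$ exactly when $X_t$ misses $Q$ and meets all crews of the other station. This has probability $u^k(1-u^\ell)^M$ if $Q$ is small, and the smaller probability $u^\ell(1-u^k)^M$ if $Q$ is large. By (3),
$$\operatorname{resp}_{\mathbf s}(i,\rho)\le \frac{M^{-(k+1)/\ell}}{k+1}.\tag{5}$$

Choose $M=\lfloor m/2\rfloor$, $k=\lceil \ln M/\ln(1/u_c)\rceil$ and $\ell=\lfloor(k+1)/c\rfloor$. Then $c\le (k+1)/\ell\le1$. Uniformly for $c\in J$, we have $k=\Theta(\ln m)$ and
$$M^{-1/k}=u_c+O(1/\ln m),\qquad M^{-1/\ell}=u_c^{\,c}+O(1/\ln m).$$
Substitution into (4) and (5) proves the claim. ∎

For instance, with $M=10^4$, $k=4$ and $\ell=20$, the dispatcher has forward value at least $0.48$ and strategic backward value at most $0.02$ on every $E$-play.

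### 3.2 A hypercontractive inequality

For $0<\eta\le1/4$, let $R_\eta=\{(p,q):\eta\le p\le q-\eta,\ q\le1-\eta\}$. Put
$$\gamma(p,q)=\frac{\ln(1-p)}{\ln(1-q)}\in(0,1).$$

**Lemma 3.3 (Hypercontractivity on down-sets).** *There is $r=r(\eta)\ge1$ with the following property. Let $(p,q)\in R_\eta$ and $\gamma=\gamma(p,q)$. For every finite set $V$, every nondecreasing $f\colon2^V\to[0,\infty)$ and every downward closed $D\subseteq2^V$,*
$$\|1_D\cdot T^{p\to q}f\|_{r,q}\le\|1_D\cdot f\|_{\gamma r,p}.$$

*Proof.* Put $\theta=p/q$ and $\lambda=(1-q)/(1-p)$. With $x=-\ln(1-q)$, strict convexity of the exponential gives
$$\lambda\theta=\frac{e^{\gamma x}-1}{e^x-1}<\gamma.$$
By compactness, there is $z_0>1$ such that $\gamma-\lambda\theta z_0$ is bounded below by a positive constant on $R_\eta$. Also $1-\lambda\ge\eta$. We can therefore choose $r$ so large that, throughout $R_\eta$,
$$\gamma r\ge1,\qquad \lambda\theta z_0(r-1)\le\gamma r-1,\qquad z_0^{1-\gamma r}\le1-\lambda.\tag{6}$$

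We first prove that, for all $a,b\ge0$,
$$(1-q)a^r+q\big((1-\theta)\min(a,b)+\theta b\big)^r\le\big((1-p)a^{\gamma r}+pb^{\gamma r}\big)^{1/\gamma}.\tag{7}$$
By continuity and homogeneity, we may take $a=1$ and $b=z$.

Suppose $z\le1$, and put $u=1-q$ and $y=z^r$. Since $1-p=u^\gamma$, inequality (7) becomes
$$(u+y-uy)^\gamma+(uy)^\gamma\le u^\gamma+y^\gamma.$$
This holds by concavity: the two pairs of arguments have the same sum, and $uy\le\min(u,y)$.

Suppose $z\ge1$, and put $w=1-\theta+\theta z$. Both sides of (7) equal $1$ at $z=1$. Their logarithmic derivatives in $z$ are, respectively,
$$\frac{rp}{qw+(1-q)w^{1-r}}\qquad\text{and}\qquad\frac{rp}{pz+(1-p)z^{1-\gamma r}}.$$
As $qw=q-p+pz$, it suffices to show that
$$1-\lambda+\lambda w^{1-r}\ge z^{1-\gamma r}.$$
For $z\ge z_0$ this follows from (6). For $1\le z\le z_0$ we have $\ln w\le\theta(z-1)\le\theta z_0\ln z$. The weighted AM–GM inequality and (6) then give
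$$1-\lambda+\lambda w^{1-r}\ge w^{-\lambda(r-1)}\ge z^{-\lambda\theta z_0(r-1)}\ge z^{1-\gamma r}.$$
This proves (7).

We now use induction on $|V|$, writing $T$ for $T^{p\to q}$. For $V=\emptyset$ there is equality. Otherwise fix $v\in V$. Let $f_0,D_0$ and $f_1,D_1$ be the sections of $f,D$ in which $v$ is absent and present, respectively. Put
$$a=\|1_{D_0}f_0\|_{\gamma r,p},\qquad b=\|1_{D_1}f_1\|_{\gamma r,p}.$$
Since $D_1\subseteq D_0$ and $f_0\le f_1$, we have $\|1_{D_1}f_0\|_{\gamma r,p}\le\min(a,b)$. Moreover,
$$\|1_DTf\|_{r,q}^r=(1-q)\|1_{D_0}Tf_0\|_{r,q}^r+q\,\big\|1_{D_1}\big((1-\theta)Tf_0+\theta Tf_1\big)\big\|_{r,q}^r.$$
By Minkowski's inequality and the induction hypothesis, this is at most the left side of (7). The right side of (7) is $\|1_Df\|_{\gamma r,p}^r$. ∎

### 3.3 Strategic backward values

Consider any game of perfect recall with at least one $E$-play, and abbreviate $\beta_\rho=\operatorname{resp}_{\mathbf s}(i,\rho)$. We first bound the probability that the interval $[U,W)$ covers a given interval of length greater than $\Psi(c)$.

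**Lemma 3.4 (Long pivotal intervals).** *For every compact interval $J\subset(0,1)$ there are $\eta,\kappa>0$ and $r\ge1$, independent of the game, such that*
$$\Pr[U\le p,\ W>p+\Psi(c)+y]^{\,r}\le\sum_\rho\min(1,\beta_\rho/\delta)^{(1+\kappa(cy-\delta))/c}$$
*for all $c\in J$, $p\in\mathbb R$, $y>0$ and $0<\delta\le\min(\eta,cy)$.*

*Proof.* Write $\Psi=\Psi(c)$. Choose $\eta>0$ such that, for all $c\in J$,
$$4\eta\le\Psi,\qquad \eta\le c\Psi,\qquad \eta^c\le\Psi-\eta.$$
Take $r$ from Lemma 3.3, and put $\kappa=1/\ln(1/\eta)$.

Let $q=p+\Psi+y$. We may assume $p\ge0$ and $q<1$, as otherwise the event is empty. Put $p'=\max(p,\eta)$ and $q'=\min(q,1-\eta)$. Then $q'-p'\ge2\eta$, and we claim that
$$(1-q')^c\le1-p'-cy.\tag{8}$$
There are three cases.

- If $q'=1-\eta$, then $\eta^c\le\Psi-\eta\le1-p-y-\eta\le1-p'-y$.
- If $q'=q$ and $p'=p$, then $(1-q)^c\le1-q+\Psi=1-p-y$ by the definition of $\Psi$.
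- If $q'=q$ and $p'=\eta$, then $(1-q)^c\le1-cq\le1-\eta-cy$.

For $t\in[p',p'+\delta]$ we have $(t,q')\in R_\eta$, and (8) gives $(1-q')^c\le(1-t)e^{-(cy-\delta)}$. Taking logarithms and using $1-t\ge\eta$, we obtain
$$\frac1{\gamma(t,q')}\ge\frac{1+\kappa(cy-\delta)}c.\tag{9}$$

Define the families
$$B=\{X\subseteq V:g(X\cup\{i\})=1\},\qquad D_\rho=\{X\subseteq V:g_\rho(X)=0\}.$$
The first is upward closed and the second is downward closed. By Lemma 2.3, player $i$ is pivotal in $g_\rho$ on $B\cap D_\rho$. Thus $\int_0^1\mu_t(B\cap D_\rho)\,dt\le\beta_\rho$, and some $t_\rho\in[p',p'+\delta]$ satisfies
$$\mu_{t_\rho}(B\cap D_\rho)\le\min(1,\beta_\rho/\delta).$$

Put $F=T^{p'\to q'}1_B$. Since $B$ is upward closed, $F\le T^{t_\rho\to q'}1_B$ for every $\rho$. By Lemma 2.3 again, the event in the statement implies that $X_{p'}\in B$ and $X_{q'}\in\bigcup_\rho D_\rho$. By Jensen's inequality and Lemma 3.3, the $r$-th power of its probability is at most
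$$\Big(\mathbb E_{\mu_{q'}}\big[1_{\bigcup_\rho D_\rho}F\big]\Big)^r\le\sum_\rho\mathbb E_{\mu_{q'}}[1_{D_\rho}F^r]\le\sum_\rho\mu_{t_\rho}(B\cap D_\rho)^{1/\gamma(t_\rho,q')}.$$
Now apply (9). ∎

Summing this estimate over all locations $p$ would give the right exponent, but would lose a power of $\log m$. The next proof avoids the loss by also controlling the spread of $U$.

**Proposition 3.5.** *For every compact interval $J\subset(0,1)$ there is $K$ with the following property. Let $c\in J$ and $m\ge2$. If a game of perfect recall has at most $m$ $E$-plays and $\beta_\rho\le m^{-c}/\ln m$ for all of them, then*
$$\operatorname{resp}_{\mathbf f}(i)\le\Psi(c)+\frac K{\ln m}.$$

*Proof.* All constants below are positive and depend only on $J$. Put $L=\ln m$, $\delta=1/L$ and $\Psi=\Psi(c)$. By increasing $K$, we may assume $\delta\le\eta$. For $cy\ge\delta$, the right side of Lemma 3.4 is at most $e^{\kappa-\kappa cLy}$. For $cy<\delta$ this number exceeds $1$. Hence, for all real $p$ and all $x\ge0$,
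$$\Pr[U\le p,\ W>p+\Psi+x\delta]\le K_1e^{-2\kappa_1x}.\tag{10}$$

Let $u_0$ be a median of $U$, and put
$$Z=W-U-\Psi,\qquad \xi=\mathbb E\max(Z,0),\qquad\omega=\mathbb E|U-u_0|.$$
By (1), we have to show $\mathbb EZ\le K/L$. We may assume $\mathbb EZ\ge0$, so that $\mathbb E|Z|\le2\xi$.

We first bound $\xi$ in terms of $\omega$. Let $A\ge1$. If $Z>(x+1)\delta$ and $|U-u_0|\le A\delta$, then the event in (10) occurs for every $p\in[U,U+\delta]$. This interval lies in $[u_0-A\delta,\,u_0+(A+1)\delta]$. Integrating (10) over the latter interval, and applying Markov's inequality to $|U-u_0|$, gives
$$\Pr[LZ>x+1]\le3AK_1e^{-2\kappa_1x}+\frac{L\omega}A.$$
Take $A=\sqrt{1+L\omega}\;e^{\kappa_1x}$ and integrate over $x\ge0$. This yields
$$L\xi\le K_2\sqrt{1+L\omega}.\tag{11}$$

Next we bound $\omega$ in terms of $\xi$. Let $H(p)=\Pr[U\le p]$, and let $\Delta(p)$ be the probability that exactly one of $U\le p$ and $W\le p+\Psi$ holds. Suppose $0<p<1-\Psi$, and put $q=p+\Psi$. The indicator of the first event is $1_B(X_p)$, with $B$ as in the proof of Lemma 3.4. The indicator of the second is a function of $X_q$. Conditional expectation minimizes the mean squared error, so (2) gives
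$$\Delta(p)\ge\operatorname{Var}_{\mu_p}(1_B)-\operatorname{Var}_{\mu_q}(T^{p\to q}1_B)\ge\Big(1-\frac pq\Big)H(p)(1-H(p))\ge\Psi H(p)(1-H(p)).$$
The final bound also holds for $p\ge1-\Psi$, where $\Delta(p)=1-H(p)$. Consequently,
$$2\xi\ge\mathbb E|Z|=\int_{\mathbb R}\Delta(p)\,dp\ge\frac\Psi2\int_0^1\min\big(H(p),1-H(p)\big)\,dp=\frac{\Psi\omega}2.$$

Substituting into (11) gives $L\xi\le K_2\sqrt{1+4L\xi/\Psi}$. Since $\Psi$ is bounded away from zero on $J$, this forces $L\xi\le K$. As $\mathbb EZ\le\xi$, the proof is complete. ∎

Let $b(\alpha,m)$ be the infimum of $\max_\rho\operatorname{resp}_{\mathbf s}(i,\rho)$ over all games of perfect recall with at most $m$ $E$-plays and all players with $\operatorname{resp}_{\mathbf f}(i)\ge\alpha$.

**Theorem 3.6 (Optimal strategic guarantee).** *Fix $\alpha\in(0,1)$, and let $c\in(0,1)$ satisfy $(1-c)c^{c/(1-c)}=\alpha$. As $m\to\infty$,*
$$b(\alpha,m)=\Theta_\alpha\!\left(\frac{m^{-c}}{\ln m}\right).$$
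*The same holds if the infimum is restricted to games of perfect information in which each player owns one state.*

*Proof.* Choose a compact interval $J\subset(0,1)$ with $c$ in its interior. Let $K$ be valid in both Propositions 3.2 and 3.5. Since $\Psi'$ is negative and bounded away from zero on $J$, there is a constant $a>0$ such that, for large $m$, the numbers $c_\pm=c\pm a/\ln m$ lie in $J$ and satisfy
$$\Psi(c_+)+\frac K{\ln m}<\alpha<\Psi(c_-)-\frac K{\ln m}.$$
Proposition 3.5 with $c_+$ gives $b(\alpha,m)\ge e^{-a}m^{-c}/\ln m$. Proposition 3.2 with $c_-$ gives $b(\alpha,m)\le Ke^{a}m^{-c}/\ln m$, using a dispatcher game. ∎

The union bound $\sum_\rho\beta_\rho\ge\operatorname{resp}_{\mathbf f}(i)$ does not involve the size of the game. We can now say exactly when it has an analogue for a higher norm.

**Theorem 3.7 (Guarantees independent of size).** *Let $d>1$ and $\alpha\in(0,1)$. The infimum of $\sum_\rho\operatorname{resp}_{\mathbf s}(i,\rho)^d$ over all games of perfect recall and players with $\operatorname{resp}_{\mathbf f}(i)\ge\alpha$ is positive if and only if $\alpha>\Psi(1/d)$.*

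*Proof.* Suppose $\alpha>\Psi(1/d)$. Apply Lemma 3.4 with $c=1/d$, $y=(\alpha-\Psi(c))/2$ and $\delta=\min(\eta,cy)$. By (1),
$$y\le\mathbb E\max(W-U-\Psi(c)-y,0)=\int_0^1\Pr[U\le p,\ W>p+\Psi(c)+y]\,dp\le\Big(\delta^{-d}\sum_\rho\beta_\rho^d\Big)^{1/r}.$$
So the infimum is at least $y^r\delta^d$.

If $\alpha\le\Psi(1/d)$, the exponent in Theorem 3.6 is at least $1/d$. The games in that theorem then have $\sum_\rho\beta_\rho^d=O((\ln m)^{-d})$, which tends to zero. ∎

### 3.4 Causal backward values

Causal responsibility depends on a strategy profile as well as a play. Under perfect information, the freedom to choose the profile reduces the loss from polynomial to logarithmic.

**Theorem 3.8 (Causal guarantee).** *Consider a game of perfect information with $m$ $E$-plays and a player $i$ with positive forward value. There are a pure strategy profile $\sigma$ and an $E$-play $\rho$ consistent with it such that*
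$$\operatorname{resp}_{\mathbf c}(i,\rho,\sigma)\ge\frac{\operatorname{resp}_{\mathbf f}(i)}{6\log_2(2m)}.$$

*Proof.* A coalition *wins* a state if it can force $\neg E$ from there, and *loses* it otherwise. It wins one of its own states if and only if it wins some child. It wins any other inner state if and only if it wins all children.

A *mover* of a play is a player other than $i$ who owns a state on it with at least two actions. Call an $E$-play *open* if it contains a state of $i$ with a child, off the play, that $N$ wins.

Let $\rho$ be open, with $k_\rho$ movers. Choose a pure profile $\sigma$ that follows $\rho$ and, below that child, follows a winning strategy of $N$. Then $\{i\}$ satisfies (C), by deviating to the child. No coalition that avoids $i$ and all movers satisfies (C), since it cannot exclude $\rho$. Thus $i$ is pivotal whenever she precedes all movers, and
$$\operatorname{resp}_{\mathbf c}(i,\rho,\sigma)\ge\frac1{k_\rho+1}.\tag{12}$$
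It remains to find an open play with few movers.

Fix arrival times with $U<W$, and put $X=X_U$ and $Y=\{v:\tau_v<W\}$. Call a state *critical* if $X\cup\{i\}$ wins it and $Y$ loses it. The root is critical, and no leaf is. We descend from the root through critical states as follows.

- If the owner is in $X$, then $Y$ loses all children. Move to one that $X\cup\{i\}$ wins.
- If the owner is Nature or in $V\setminus Y$, then $X\cup\{i\}$ wins all children. Move to one that $Y$ loses.
- If the owner is in $Y\setminus X$, then all children are critical. Move to one with the fewest $E$-leaves below it.
- If the owner is $i$, move to a critical child if there is one.

The descent stops at a state of $i$ with no critical child. This state has a child won by $X\cup\{i\}$ and a different child lost by $Y$. Move to the latter, and continue through states lost by $Y$ until a leaf is reached. At states owned by $Y$, where all children are lost, again choose a child with the fewest $E$-leaves. The resulting play is open.

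Put $h=\lfloor\log_2m\rfloor+1$. Each mover in $Y\setminus X$ at least halves the number of remaining $E$-leaves, so fewer than $h$ movers arrive during $(U,W)$. Each mover in $Y$ has a child off the play that $Y$ loses, and so accounts for a separate $E$-play. Hence fewer than $m$ movers arrive before $W$.

Since $\Pr[U<W]>0$, open plays exist. Let $k$ be the least number of movers of an open play. If $k<h$, then (12) already proves the theorem, so assume $k\ge h$.

For each open play, fix $k$ of its movers in advance. Their arrival times cut $[0,1]$ into $k+1$ gaps. By the preceding construction, for some open play, $(U,W)$ lies in a block of $h$ consecutive gaps that starts among the first $m$ gaps. There are at most $m^2$ such blocks in total. The length $S$ of each has the distribution $\mathrm{Beta}(h,k+1-h)$, so
$$\mathbb E S^{2h}=\prod_{j=0}^{2h-1}\frac{h+j}{k+1+j}\le\Big(\frac{3h}{k+1}\Big)^{2h}.$$
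Using (1), Jensen's inequality and $m\le2^h$, we obtain
$$\operatorname{resp}_{\mathbf f}(i)\le\big(m^2\,\mathbb ES^{2h}\big)^{1/(2h)}\le\frac{6h}{k+1}.$$
Since $h\le\log_2(2m)$, the theorem follows from (12). ∎

## 4 Examples

The following scenarios show that Theorem 3.8 needs both the logarithm and the assumption of perfect information.

**Example 4.1 (Supervisor).** Let $\alpha\in(0,1)$ and $m\ge1/(1-\alpha)$, and put $k=\lfloor\ln m/\ln\frac1{1-\alpha}\rfloor$. Nature selects one of $m$ disjoint crews of size $k$. Its members, followed by a supervisor $i$, may intervene in turn. The event $E$ occurs if nobody does. The game has perfect information and $m$ $E$-plays.

A coalition satisfies (F) exactly if it contains $i$ or meets every crew. By (3),
$$\operatorname{resp}_{\mathbf f}(i)=1-\Pi_m(1/k)\ge1-m^{-1/k}\ge\alpha.$$
For every $E$-play and every profile consistent with it, pure or not, a coalition satisfies (C) exactly if it contains $i$ or meets the selected crew. Hence
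$$\operatorname{resp}_{\mathbf c}(i,\rho,\sigma)=\frac1{k+1}\le\frac{\ln\frac1{1-\alpha}}{\ln m}.$$
The best causal guarantee under perfect information is therefore $\Theta_\alpha(1/\log m)$. For $\alpha\le1/2$, Theorem 3.8 is tight up to an absolute constant.

**Example 4.2 (Witness).** Nature chooses one of $k+1$ codes, where $k\ge1$. A witness $i$ sees the code and has a single available action. Then $k$ operators each enter a guess without observing anything. The event $E$ occurs if all guesses are wrong.

The operators cannot cover all codes, so a coalition satisfies (F) exactly if it contains the witness and an operator. Thus $\operatorname{resp}_{\mathbf f}(i)=k/(k+1)$. Once Nature's choice is fixed, a coalition satisfies (C) exactly if it contains an operator. The witness therefore has causal value $0$ for every $E$-play and profile, although her forward value is arbitrarily close to $1$.

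This game also explains the requirement in (S) that $s$ belong to $C$. If $s$ could be the state of the witness, taken with her singleton information set, then a lone operator would satisfy (S) on every $E$-play without satisfying (F).

## 5 Comparison to other approaches

### 5.1 Shapley values and thresholds

Kalai and Lifshitz [11] prove that a monotone Boolean function whose Shapley values are all at most $t$ has a threshold interval of length $O(1/\log(1/t))$. As in their work, we combine Owen's formula with one-sided noise. Their theorem concerns all variables of one function. Ours compares the values of one variable in a conjunction and in its conjuncts. Indeed, Lemma 3.4 and Proposition 3.5 use the game only through Lemma 2.3, so they hold for every conjunction of at most $m$ monotone Boolean functions.

Each station in Example 3.1 computes a dual tribes function, a construction due to Ben-Or and Linial [7]. An example combining tribes with a distinguished voter appears in [11, Section 1.6], where it separates the Shapley and Banzhaf values.

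### 5.2 One-sided noise

The operator $T^{p\to q}$ and its relatives are studied in [1,2,12]. Chang [8] proves a hypercontractive estimate for $T^{1/4\to1/2}$ near $L^1$. The limiting ratio of hypercontractive exponents for general Markov operators goes back to Ahlswede and Gács [3]. Our proof of Lemma 3.3 follows the usual scheme of a two-point inequality and induction on the dimension. Its special case $f=1$ is the classical inequality $\mu_q(D)^\gamma\le\mu_p(D)$ for monotone events (see [9, Chapter 2]).

Lemma 3.3 keeps the ratio $\gamma$ of that classical inequality at a finite exponent $r$, which is what gives bounds tight up to a constant factor. Monotonicity is essential here. For $|V|=1$, $D=2^V$ and $f=1_{\{\emptyset\}}$, the inequality would read $1-q+q(1-p/q)^r\le1-q$, which fails for every $r$.

## 6 Conclusion

The connection between forward and strategic backward responsibility in [4] is exact for coalitions. For individual values in games of perfect recall, passing from forward to backward costs a polynomial factor. We have determined this factor up to a constant for every fixed forward value in $(0,1)$. The worst case already occurs with perfect information and one decision per player. For causal responsibility the loss is logarithmic under perfect information, and it can be total otherwise.
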